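# Schwartz' theorem and the power of tests under misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a well-specified i.i.d. model, uniformly consistent tests can be improved to exponentially powerful ones. Kleijn and Van der Vaart (2012) state the same under misspecification and deduce a version of Schwartz' consistency theorem. We show that both statements are false, and find sharp replacements. Consistent tests of levels $\alpha_n$ always yield tests with type-II error at most $\exp(-cn\exp(-\sum_{k\le n}\alpha_k/k))$. Every subexponential rate of this form is optimal, up to the constant $c$, in some regular one-parameter model. Next, fix the true distribution and its Kullback-Leibler projection, at finite divergence, and allow models to charge a point that is null for both. Then Schwartz' theorem holds for all models if and only if the positive part of the log-likelihood ratio of the pair dominates no variable with a slowly varying tail mean. When this condition fails, the posterior can escape to infinity almost surely. Testable sets still lose their posterior mass in probability if second-order Kullback-Leibler neighbourhoods of radius $\epsilon$ have prior mass at least $\exp(-\epsilon^{-k})$ for some $k$. This threshold is also sharp.

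**AMS 2000 subject classifications:** Primary 62F15, 62F05; secondary 60G50.

**Keywords and phrases:** Misspecification, posterior distribution, consistency, test sequence, fluctuation theory.

**Contents**

1. Introduction
2. Power of test sequences
3. Consistency and inconsistency
4. Sharpness of the conditions
5. Appendix: Technical lemmas

## 1. Introduction

Schwartz' theorem says that a set of parameters loses its posterior mass almost surely if it can be tested consistently against the truth and the prior charges every Kullback-Leibler neighbourhood of the truth. Nothing is assumed about the speed at which the tests improve, because a majority vote over blocks of observations makes any uniformly consistent test exponentially powerful. In this paper we ask how much of this principle remains when the model does not contain the truth.

Let $X_1,X_2,\dots$ be i.i.d. from $P_0$, and let $\{p_\theta:\theta\in\Theta\}$ be a dominated, jointly measurable model. Throughout, $P^*=P_{\theta^*}$ minimizes the Kullback-Leibler divergence from $P_0$, and this divergence is finite. Put

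$$r_\theta=\frac{p_\theta}{p^*},\qquad dQ_\theta=r_\theta\,dP_0,\qquad h=\log\frac{p_0}{p^*},$$

with $h=0$ where $p_0p^*=0$. We call a measurable set $V\subset\Theta$ *testable* if there are tests $\phi_n$ with

$$\alpha_n:=P_0^n\phi_n\to0,\qquad \sup_{\theta\in V}Q_\theta^n(1-\phi_n)\to0. \tag{1.1}$$

We call $\Pi$ a *Kullback-Leibler prior* if $\Pi(\theta:-P_0\log r_\theta\le\epsilon)>0$ for all $\epsilon>0$. The posterior given $X_1,\dots,X_n$ is denoted $\Pi_n$.

Condition (1.1) is the global hypothesis in the misspecified Bernstein-Von Mises theorem of Kleijn and Van der Vaart (2012) [13]. Their lemma 3.3 asserts that both errors in (1.1) can be made exponentially small. Their corollary 4.1 concludes that $\Pi_n(V)\to0$ almost surely for every Kullback-Leibler prior. The difficulty is that $Q_\theta$ need not be a probability measure. Each block of length $N$ that is outvoted may cost a factor $\|Q_\theta\|^N$, and the total masses $\|Q_\theta\|$ need not be bounded over $V$.

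We show that the power guaranteed by (1.1) is governed by

$$b_n=n\exp\Bigl(-\sum_{k=1}^n\frac{\alpha_k}{k}\Bigr). \tag{1.2}$$

There are always tests with vanishing level and type-II error at most $e^{-cb_n}$ (theorem 2.1), and the order $b_n$ cannot be improved in general (theorem 4.2). Since $\alpha_n\to0$, we have $b_n=n^{1-o(1)}$. However, $b_n$ is of order $n$ only if $\sum\alpha_n/n<\infty$.

We also identify the only obstruction to exponential power. Call $w\ge0$ a *Feller function* if it is $P_0$-integrable, not essentially bounded, and

$$x\,P_0(w>x)=o\bigl(P_0w1\{w>x\}\bigr),\qquad x\to\infty. \tag{1.3}$$

Equivalently, the tail mean $P_0w1\{w>x\}$ is finite, positive and slowly varying. The name refers to the fair game of Feller (1945) [6], in which the player is behind with probability tending to one. For a given pair $(P_0,P^*)$, and allowing models to charge a common null point, Schwartz' theorem holds in all models if and only if $h_+$ dominates no Feller function (theorem 4.1). In particular it holds if $P_0h_+^q<\infty$ for some $q>1$.

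When the condition fails, we construct a one-parameter model with a well-separated minimum and bounded scores, in which the posterior for a Kullback-Leibler prior of full support escapes to infinity almost surely (theorem 3.2). This model contradicts lemma 3.3, theorem 3.3, lemma 4.2 and corollaries 4.1 and 4.2 of [13], the last read with its intended limit zero. It does not contradict the Bernstein-Von Mises theorem of [13]. Corollary 2.1 replaces the step of that proof which relies on lemma 3.3.

The well-specified theory is due to Schwartz (1965) [18] and Le Cam; see Van der Vaart (1998) [21], chapter 10. Consistency under misspecification was studied by Berk (1966) [1], Kleijn and Van der Vaart (2006) [12], Shalizi (2009) [19], De Blasi and Walker (2013) [3] and Ramamoorthi, Sriram and Martin (2015) [16]. These works use conditions such as domination, convexity, entropy bounds or sieves, rather than (1.1) alone. Examples of inconsistency appear in [16], in Grünwald and Langford (2007) [8] and in Grünwald and Van Ommen (2017) [9]. The point of our example is that (1.1) holds outside every neighbourhood of $\theta^*$.

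Degenne and Serré (2026) [4] determine the Stein exponent for an arbitrary composite family of probability measures. Our problem arises where the exponent against the $Q_\theta$ is zero, so first-order exponents do not decide it. For a single alternative, (1.1) says that a random walk tends to $-\infty$ in probability, a property characterized by Kesten and Maller (1994) [11]. Our results concern arbitrary sets of alternatives and arbitrary tests.

Section 2 proves the general bound on power. Section 3 contains the consistency theorem and the counterexample, and section 4 shows that the conditions are sharp. We write $\mathbb P_n$ for the empirical measure and

$$\Lambda_n(A)=\int_A\prod_{i=1}^nr_\theta(X_i)\,d\Pi(\theta),$$

so that $\Pi_n(A)=\Lambda_n(A)/\Lambda_n(\Theta)$. When a function $f$ has been specified, $S_n=\sum_{i\le n}f(X_i)$. A randomized test is identified with its rejection probability given the data.

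## 2. Power of test sequences

### 2.1. The general bound

Since discarding observations may be arbitrarily expensive under $Q_\theta$, the tests below accept only if every observation belongs to an accepted group.

**Theorem 2.1.** *Assume (1.1) and define $b_n$ by (1.2). Then there are tests $\omega_n$ and a constant $c>0$ such that $P_0^n\omega_n\to0$ and, for large $n$,*

$$\sup_{\theta\in V}Q_\theta^n(1-\omega_n)\le e^{-cb_n}.$$

*Proof.* Write $\psi_n=1-\phi_n$. All bounds under $Q_\theta$ are uniform in $\theta\in V$.

*Step 1: summable type-II errors.* Fix $N$ such that $P_0^N\psi_N\ge1/2$ and $Q_\theta^n\psi_n\le1/(2e)$ for all $n\ge N$. The function $\chi=\psi_N/P_0^N\psi_N$ satisfies

$$P_0^N\chi=1,\qquad P_0^N\chi^2\le2,\qquad Q_\theta^N\chi\le e^{-1}.$$

For large $n$, form $J=\lfloor n/N\rfloor$ disjoint blocks of $N$ observations and let $j=j_n=\lceil2\log n\rceil$. For a set $I$ of $j$ blocks, let $\chi_I$ be the product of the values of $\chi$ on these blocks. Let $\psi_I$ be $\psi_{n-Nj}$ applied to all remaining observations. Denote by $Z$ and $W$ the averages over $I$ of $\chi_I$ and $\chi_I\psi_I$, respectively.

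Then $W\le Z$, $P_0^nZ=1$, $P_0^nW=1-\alpha_{n-Nj}$ and $Q_\theta^nW\le e^{-j}\le n^{-2}$. Let $I,I'$ be independent and uniformly chosen. Counting their common subsets gives

$$P_0^nZ^2\le E\,2^{|I\cap I'|}\le(1+j/J)^j=1+O(n^{-1}\log^2n).$$

Let $\psi_n'$ be the average of $W\wedge1$ over all permutations of the observations. As $W\wedge1\ge W-(Z-1)_+$, we obtain

$$Q_\theta^n\psi'_n\le n^{-2},\qquad \alpha'_n:=1-P_0^n\psi_n'\le\alpha_{n-Nj_n}+O(n^{-1/2}\log n).$$

Put $\psi_n'=0$ for $n<n_0$, with $n_0$ so large that $\sum_nQ_\theta^n\psi_n'\le e^{-1}$.

For large $k$, the map $k\mapsto k-Nj_k$ becomes strictly increasing if we delete the first $N$ points of each interval on which $j_k$ is constant. These intervals grow geometrically, so the deleted points have summable reciprocals. Since $1/k\le1/(k-Nj_k)$, it follows that

$$\sum_{k\le n}\frac{\alpha_k'}k\le\sum_{k\le n}\frac{\alpha_k}k+O(1). \tag{2.1}$$

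*Step 2: first acceptance.* Apply the tests $1-\psi_k'$ to $(X_1,\dots,X_k)$ for $k=1,2,\dots$, with independent randomizations. Let $\tau$ be the first $k$ at which the test accepts. It is finite almost surely under $P_0$, because $\alpha_k'\to0$. By lemma 5.1 and (2.1), there is a constant $C$ such that

$$E(\tau\wedge m)=\sum_{n=0}^{m-1}P(\tau>n)\le\exp\sum_{k\le m}\frac{\alpha'_k}k\le\frac{Cm}{b_m}. \tag{2.2}$$

*Step 3: restarting.* After each acceptance, restart the procedure on fresh observations. This gives independent copies $\tau_1,\tau_2,\dots$ of $\tau$. For a sample of size $m$, set $l=\lfloor b_m/(10C)\rfloor$ and $T=\tau_1+\dots+\tau_l$. Reject if $T>m/2$. Otherwise apply $\phi_{m-T}$ to the last $m-T$ observations. Let $\psi_m''$ be the resulting acceptance probability.

Markov's inequality for $\sum_i(\tau_i\wedge m)$ and (2.2) give $P(T>m/2)\le2Cl/b_m\le1/5$. Hence, for large $m$,

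$$P_0^m\psi_m''\ge\frac45-\sup_{k\ge m/2}\alpha_k\ge\frac34 .$$

Furthermore, $\psi''_m$ is bounded by the sum of the products $\psi'_{k_1}\otimes\dots\otimes\psi'_{k_l}\otimes\psi_{m-k_1-\dots-k_l}$ over $k_1+\dots+k_l\le m/2$. Therefore

$$Q_\theta^m\psi_m''\le\Bigl(\sum_kQ_\theta^k\psi_k'\Bigr)^l\le e^{-l}.$$

*Step 4: vanishing level.* Choose even integers $K=K_n\to\infty$ so slowly that $K\le\log n$ and $2^K\sup_{k\ge n/2}\alpha_k\to0$. Apply the test of step 3 to $K$ disjoint blocks of size $m=\lfloor n/K\rfloor$. Reject if fewer than $K/2$ blocks are accepted. Otherwise remove the first $K/2$ accepted blocks and apply the original test to all remaining observations. Call this test $\omega_n$.

There are at most $2^K$ possible sets of removed blocks, so

$$P_0^n\omega_n\le P\bigl(\mathrm{Bin}(K,\tfrac34)<K/2\bigr)+2^K\sup_{k\ge n/2}\alpha_k\to0,\qquad Q_\theta^n(1-\omega_n)\le2^Ke^{-Kl/2}.$$

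As $b_n/n$ is nonincreasing, $Kb_m\ge(Km/n)b_n\ge b_n/2$. Since $b_m\to\infty$ and $K=o(b_n)$, the assertion follows. $\square$

### 2.2. Exclusion of testable sets in probability

Define the second-order neighbourhoods

$$B(\epsilon)=\{\theta:-P_0\log r_\theta\le\epsilon^2,\ P_0(\log r_\theta)^2\le\epsilon^2\}.$$

**Corollary 2.1.** *Let $V$ be testable. Assume that, for some $k>0$ and all small $\epsilon$,*

$$\Pi(B(\epsilon))\ge\exp(-\epsilon^{-k}). \tag{2.3}$$

*Then there is $c'>0$ such that $e^{c'b_n}\int_VG\,d\Pi_n\to0$ in probability, for every $\Pi$-integrable $G\ge0$.*

*Proof.* Lemma 3.1 of [13], which involves no tests, states that $\Lambda_n(\Theta)\ge\Pi(B(\epsilon))e^{-2n\epsilon^2}$ with probability at least $1-1/(n\epsilon^2)$. For $\epsilon=n^{-1/(k+2)}$ this lower bound is at least $\exp(-3n^{k/(k+2)})=e^{-o(b_n)}$. By theorem 2.1, Fubini's theorem and Markov's inequality,

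$$P_0^n\Bigl(\int_VG\,d\Lambda_n>e^{-cb_n/2}\Bigr)\le P_0^n\omega_n+e^{-cb_n/2}\int G\,d\Pi\to0 .$$

Take $c'=c/4$. $\square$

In the proofs of theorems 3.1 and 2.3 of [13], lemma 3.3 serves only to dispose of $V=\{\|\theta-\theta^*\|\ge\epsilon\}$ for a fixed $\epsilon$. The prior mass in (2.3) is then polynomial, by lemma 3.2 of [13]. Corollary 2.1 with $G=1$ and $G=\|\theta-\theta^*\|^p$ supplies that step without further assumptions.

## 3. Consistency and inconsistency

### 3.1. Conditions for exponential power

Let $H$ be a real-valued, $P_0$-integrable function such that

$$\sup_{\theta\in V}Q_\theta e^{-H}\le1. \tag{3.1}$$

The choice $H=h$ is always permitted. If $\sup_V\|Q_\theta\|<\infty$, a constant $H$ is permitted too.

**Theorem 3.1.** *Assume (1.1) and (3.1). Suppose that $\sum\alpha_n/n<\infty$, or that $H_+$ dominates no Feller function. Then:*

*(i) there are tests with $P_0^n\omega_n\to0$ and $\sup_VQ_\theta^n(1-\omega_n)\le e^{-nD}$, for some $D>0$ and large $n$;*

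*(ii) for every Kullback-Leibler prior, $\limsup n^{-1}\log\Pi_n(V)<0$ almost surely.*

*If moreover $P_0e^{sH}<\infty$ for some $s>0$, the levels in (i) can be taken exponentially small.*

If $P_0H_+^q<\infty$ for some $q>1$, then $H_+$ dominates no Feller function. Indeed, every $0\le w\le H_+$ then has tail mean $O(x^{1-q})$, which excludes slow variation.

The proof rests on the following lemma, which reduces an arbitrary set of alternatives to a single one. That alternative need not belong to the model.

**Lemma 3.1.** *Assume (3.1), and put $\kappa=P_0H$ and $d\tilde Q_\theta=e^{-H}dQ_\theta$. At least one of the following holds.*

*(I) There are sets $A_n$ and constants $C,D>0$ such that, for large $n$,*

$$P_0^n(A_n^c)\le e^{-nC},\qquad\sup_{\theta\in V}\tilde Q_\theta^n(A_n)\le e^{-n(\kappa+2D)}.$$

*(II) There is $f\in L_1(P_0)$ with $P_0f\ge0$ and $P_0e^{f-H}\le1$ such that, for all $n$ and all measurable $\psi\ge0$,*

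$$P_0^n\bigl(e^{S_n}\psi\bigr)\le\sup_{\theta\in V}Q_\theta^n\psi. \tag{3.2}$$

*Proof of theorem 3.1.* Suppose that (II) holds. For every test $\omega$ and real $t$, (3.2) gives

$$P_0^n(S_n\ge-t)\le P_0^n\omega+e^t\sup_{\theta\in V}Q_\theta^n(1-\omega). \tag{3.3}$$

Taking $\omega=\phi_n$ shows that $S_n\to-\infty$ in probability. The law of large numbers then forces $P_0f=0$, and lemma 5.4 shows that $f_+\wedge H_+$ is a Feller function. Taking the tests of theorem 2.1 gives $P_0^n(S_n\ge-cb_n/2)\to0$. Since $S_n/n\to0$, this implies $b_n/n\to0$, that is, $\sum\alpha_n/n=\infty$. Thus either hypothesis of the theorem rules out (II), and (I) holds.

For (i), accept on $A_n\cap\{\mathbb P_nH\le\kappa+D\}$. This set has $Q_\theta^n$-measure at most $e^{-nD}$. The level tends to zero by the law of large numbers. It is exponentially small by Chernoff's bound if $P_0e^{sH}<\infty$.

For (ii), Fubini's theorem gives

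$$P_0^n\bigl(1_{A_n}e^{-n\mathbb P_nH}\Lambda_n(V)\bigr)\le e^{-n(\kappa+2D)}.$$

By Markov's inequality, the Borel-Cantelli lemma and the strong law for $H$, almost surely $\Lambda_n(V)\le e^{-nD}$ for large $n$. On the other hand, $e^{nD/2}\prod_{i\le n}r_\theta(X_i)\to\infty$ almost surely whenever $-P_0\log r_\theta\le D/4$. Such $\theta$ have positive prior mass, so Fubini's theorem and Fatou's lemma give $e^{nD/2}\Lambda_n(\Theta)\to\infty$ almost surely. $\square$

*Proof of lemma 3.1.* Suppose that (I) fails. Then $\kappa\ge0$, since otherwise the whole sample space could serve as $A_n$.

Consider pairs $i=(\Psi,\epsilon)$, where $0<\epsilon<1$ and $\Psi$ is a finite set of measurable $[0,1]$-valued functions of finitely many observations. Direct these pairs by increasing $\Psi$ and decreasing $\epsilon$. After adding dummy arguments, all members of a given $\Psi$ have the same number of arguments.

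The sets $A_m$ of lemma 5.2 have complements of exponentially small $P_0^m$-probability, by Hoeffding's inequality for U-statistics [10]. As (I) fails, for infinitely many $m$ there is $\theta\in V$ with $\tilde Q_\theta^m(A_m)\ge e^{-m(\kappa+\epsilon)}$. Lemma 5.2 therefore provides $\theta_i\in V$ and probability measures $R_i$ such that

$$\mathrm{KL}(R_i,\tilde Q_{\theta_i})\le\kappa+2\epsilon,\qquad R_i^n\psi\to P_0^n\psi, \tag{3.4}$$

for every $n$ and every bounded measurable $\psi$. This is convergence in the topology of Le Cam and Schwartz (1960) [14].

Let $s_i$ be the reciprocal of $dR_i/d\tilde Q_{\theta_i}$ where this density is positive, and zero elsewhere. Then

$$s_i\,dR_i\le d\tilde Q_{\theta_i},\qquad R_is_i\le1,\qquad\liminf R_i\log s_i\ge-\kappa.$$

Put $d\mu_{i,M}=(s_i\wedge M)\,dR_i$ for positive integers $M$. By Tychonoff's theorem we may pass to a subnet along which $\mu_M(A)=\lim_i\mu_{i,M}(A)$ exists for all measurable $A$ and all $M$. The set function $\mu_M$ is additive and bounded by $MP_0$. It is therefore a measure with a $P_0$-density $0\le s^{(M)}\le M$. These densities increase almost surely to a function $s$ with $P_0s\le1$.

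We claim that $\mu_{i,M}^n\psi\to\mu_M^n\psi$ for every bounded measurable $\psi$. This is clear for linear combinations $\psi'$ of indicators of rectangles. Such functions are dense in $L_1(P_0^n)$, and (3.4) gives

$$\limsup_i\mu_{i,M}^n|\psi-\psi'|\le M^nP_0^n|\psi-\psi'|.$$

The same bound holds for $\mu_M^n|\psi-\psi'|$, which proves the claim. Hence $\mu_M^n\psi\le\sup_V\tilde Q_\theta^n\psi$ for bounded $\psi\ge0$. By monotone convergence,

$$P_0^n(s^{\otimes n}\psi)\le\sup_{\theta\in V}\tilde Q_\theta^n\psi\qquad\text{for all measurable }\psi\ge0. \tag{3.5}$$

It remains to bound $P_0\log s$. For $\delta>0$ and $u=s^{(M)}+\delta$,

$$\log s_i\le\log(s_i\wedge M)+\frac{s_i}M\le\log u+\frac{s_i\wedge M}{u}-1+\frac{s_i}M.$$

Integrate with respect to $R_i$ and pass to the limit, noting that $\log u$ and $1/u$ are bounded. We find

$$-\kappa\le P_0\log u+P_0\frac{s^{(M)}}u-1+\frac1M\le P_0\log(s+\delta)+\frac1M.$$

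Letting $M\to\infty$ and $\delta\downarrow0$ gives $P_0\log s\ge-\kappa$. As $\log s\le s$, the function $f=H+\log s$ is integrable, with $P_0f\ge0$ and $P_0e^{f-H}\le1$. Applying (3.5) to $\psi e^{n\mathbb P_nH}$ yields (3.2). $\square$

### 3.2. A regular model with an inconsistent posterior

From here on we assume that the sample space contains a measurable point $\partial$ that is null for both $P_0$ and $P^*$, and which other members of the model may charge. Such a point can always be adjoined without changing the distribution of the data.

For a Feller function $w$, put

$$L(x)=P_0w1\{w>x\},\qquad\beta_n=\inf\{x>0:x\ge nL(x)\}. \tag{3.6}$$

By lemma 5.3, $\beta_n=o(n)$ and $\beta_n=n^{1-o(1)}$. We consider priors on $(0,\infty)$ that satisfy

$$\Pi(\theta>t)\ge\exp(-e^{t/2})\qquad\text{for large }t. \tag{3.7}$$

These include all gamma and half-normal priors.

**Theorem 3.2.** *Let $P_0$ and $P^*$ be at finite divergence, and let $h_+$ dominate a Feller function $w$. There is a model with $\Theta=(0,\infty)$, $\theta^*=1$ and $P_1=P^*$ that has the following properties, where $V_\epsilon=\{|\theta-1|\ge\epsilon\}$ and $0<\epsilon<1$.*

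*(i) We have $-P_0\log r_\theta\ge(\theta-1)^2\wedge1$, and $\theta\mapsto\log r_\theta$ is a locally Lipschitz map into $L_\infty(P_0)$. For $\theta\le2$, $\log r_\theta=(\theta-1)g-(\theta-1)^2$, where $|g|\le1$, $P_0g=0$ and $P_0g^2>0$.*

*(ii) Each $V_\epsilon$ is testable, and $\sup_{V_\epsilon}n\mathbb P_n\log r_\theta\le-\beta_n/2$ with probability tending to one.*

*(iii) All tests with $\limsup P_0^n\omega_n<1$ satisfy $\sup_{V_\epsilon}Q_\theta^n(1-\omega_n)\ge e^{-(1+o(1))\beta_n}$.*

*(iv) For every prior satisfying (3.7) and every $T$, $\limsup\Pi_n(\theta>T)=1$ almost surely.*

*(v) There is a Kullback-Leibler prior with a continuous density, positive except at $\theta^*$, such that $\Pi_n(\theta>T)\to1$ almost surely for every $T$.*

*Proof.* We may assume that $w\le h_+$ everywhere. Replace $w$ by $w1\{w>1\}$, which does not change $\beta_n$ for large $n$. Since $e^wp^*\le p_0$ on $\{w>1\}$,

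$$P^*e^w\le1+P_0(w>1)\le e^{P_0w}.$$

Thus $f=w-P_0w$ satisfies $P_0f=0$ and $P^*e^f\le1$.

As $w$ is unbounded, there are three disjoint sets of positive $P_0$-probability. Some linear combination $g$ of their indicators has $|g|\le1$, $P_0g=P^*g=0$ and $P_0g^2>0$. Define

$$F_\theta=(\theta-1)g-(\theta-1)^2\quad(0<\theta\le2),\qquad F_k=f1\{f\le e^k\}-\frac{1\{f>e^k\}}{P_0(f>e^k)}\quad(k=3,4,\dots),$$

and interpolate linearly on $[k,k+1]$ for $k\ge2$. For $k\ge3$ the function $F_k$ is bounded, $F_k\le f$ and $P_0F_k\le-1$.

We have $P^*e^{F_\theta}\le1$ for all $\theta$. This follows from Hoeffding's lemma for $\theta\le2$, from $F_k\le f$ at the integers $k\ge3$, and from convexity in between. Define the model by

$$dP_\theta=e^{F_\theta}dP^*+(1-P^*e^{F_\theta})\,d\delta_\partial .$$

Then $\log r_\theta=F_\theta$ almost surely under $P_0$, and (i) follows.

On the event $|\mathbb P_ng|\le\epsilon/2$ we have

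$$\sup_{\theta\in V_\epsilon}n\mathbb P_nF_\theta\le S_n\vee(-n\epsilon^2/2).$$

By lemma 5.3, $S_n/\beta_n\to-1$ in probability. This proves the second part of (ii). The tests

$$\phi_n=1\{S_n\ge0\ \text{ or }\ |\mathbb P_ng|>\epsilon/2\} \tag{3.8}$$

have vanishing level. Their type-II error is at most $P_0^ne^{S_n}1\{S_n<0\}+e^{-n\epsilon^2/2}$, which tends to zero. This completes (ii).

Since $F_k\to f$ pointwise, Fatou's lemma gives (3.2) for $V=V_\epsilon$. Now (3.3) with $t=(1+\eta)\beta_n$ and arbitrary $\eta>0$ proves (iii).

We turn to the posterior. As $f$ is integrable, almost surely $\max_{i\le n}f(X_i)\le n$ for large $n$. Then $n\mathbb P_nF_\theta=S_n$ for all $\theta>1+\log n$, so that (3.7) gives $\Lambda_n(\Theta)\ge e^{S_n-2\sqrt n}$.

Fix $T\ge2$. Almost surely, for large $n$ and all $\theta\le T$,

$$n\mathbb P_nF_\theta\le\sqrt n-\tfrac12n\bigl((\theta-1)^2\wedge1\bigr).$$

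For $\theta\le2$ this follows from $t\,\mathbb P_ng\le t^2/2+(\mathbb P_ng)^2/2$ and the law of the iterated logarithm. For $2\le\theta\le T$ it follows from the strong law at finitely many integers. Consequently, almost surely for large $n$, and simultaneously for all $0<\epsilon\le1$,

$$\Pi_n(\theta\le T)\le e^{3\sqrt n-S_n}\Bigl(\Pi(|\theta-1|<\epsilon)+e^{-n\epsilon^2/2}\Bigr). \tag{3.9}$$

By lemma 5.3, $S_n\ge\beta_n$ infinitely often almost surely. This proves (iv).

For (v), choose increasing $n_j$ with $P(\sup_{n\ge n_j}|S_n|/n>1/j)\le2^{-j}$. The Borel-Cantelli lemma then gives a deterministic sequence $\epsilon_n\downarrow0$ such that almost surely $S_n\ge-n\epsilon_n^2/4$ for large $n$. We may take $\epsilon_n^2\ge n^{-1/4}$. Choose a continuous prior density that is positive except at $1$, has an exponential tail, and vanishes so fast at $1$ that $\Pi(|\theta-1|<\epsilon_n)\le e^{-n}$ for large $n$. By (i) it defines a Kullback-Leibler prior. With $\epsilon=\epsilon_n$, the right side of (3.9) is eventually at most $2\exp(3\sqrt n-n\epsilon_n^2/4)$, which tends to zero. $\square$

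Properties (i) and (ii) give all the hypotheses on the model in theorems 3.1 and 3.3 of [13], as well as the likelihood condition (4.5) of that paper. With an exponential prior, corollary 2.1 shows that the posterior is consistent in probability. By (iv), it nevertheless puts nearly all its mass outside any given bounded set infinitely often.

## 4. Sharpness of the conditions

### 4.1. The pairs for which Schwartz' theorem holds

**Theorem 4.1.** *Fix $P_0$ and $P^*$ at finite divergence, on a sample space with a common null point. Let the model range over all models in which $P^*$ minimizes the divergence, and let $V$ range over their testable subsets. The following are equivalent:*

*(a) $h_+$ dominates no Feller function;*

*(b) every $V$ admits tests with vanishing level and uniformly exponentially small type-II error;*

*(c) $\Pi_n(V)\to0$ almost surely, for every $V$ and every Kullback-Leibler prior;*

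*(d) $\Pi_n(V)\to0$ in probability, for every $V$ and every Kullback-Leibler prior.*

*Furthermore, every $V$ admits tests with both errors exponentially small if and only if $P_0(p_0/p^*)^s<\infty$ for some $s>0$.*

*Proof.* Theorem 3.1 with $H=h$ shows that (a) implies (b), (c) and (d). It also gives sufficiency in the last assertion. If (a) fails, then (b), (c) and (d) fail by theorem 3.2.

For necessity in the last assertion, put $a=1+P_0h_+$ and $f=h_+-a$. Then $P_0f=-1$ and $P^*e^f\le2e^{-a}\le1$. Consider the model consisting of $P^*$ and $e^fP^*+(1-P^*e^f)\delta_\partial$, and let $V$ consist of the second point. The tests $1\{S_n>-n/2\}$ satisfy (1.1). If some tests have both errors at most $e^{-nC}$, then (3.3) with $t=0$ gives

$$P_0(h_+\ge an)\le P_0^n(S_n\ge0)\le2e^{-nC}.$$

Hence $h_+$ has an exponential moment. $\square$

**Example 4.1.** Let $P^*$ be standard normal and let $p_0$ be a bounded Lebesgue density, so that $h_+(x)\le x^2/2+O(1)$. If $P_0$ has a moment of order greater than two, Schwartz' theorem holds in every model with projection $P^*$.

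A finite variance does not suffice. If $p_0(x)$ is asymptotic to a multiple of $|x|^{-3}(\log|x|)^{-2}$, then $yP_0(h>y)\asymp(\log y)^{-2}$ and $P_0h1\{h>y\}\asymp(\log y)^{-1}$. So $h_+$ is itself a Feller function.

If $P_0$ is a Student distribution with more than two degrees of freedom, Schwartz' theorem always holds, but tests with two exponentially small errors need not exist.

### 4.2. The rate and the prior mass condition

**Theorem 4.2.** *Let $\bar\alpha_n\in[0,1]$ satisfy $\bar\alpha_n\to0$ and $\sum\bar\alpha_n/n=\infty$, and put $\bar b_n=n\exp(-\sum_{k\le n}\bar\alpha_k/k)$. There are $P_0$ and a model as in theorem 3.2 with $\beta_n=\bar b_n$, in which each $V_\epsilon$ satisfies (1.1) with*

$$\sum_{k\le n}\frac{\alpha_k}k=\sum_{k\le n}\frac{\bar\alpha_k}k+O(1).$$

*Thus $b_n\asymp\bar b_n$, while all tests with levels bounded away from one have maximal type-II error at least $e^{-(1+o(1))\bar b_n}$.*

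*Proof.* The numbers $\lambda_k=\bar b_k/k$ decrease to zero. The $\bar b_k$ tend to infinity, and they increase strictly because $\log(1+1/k)>1/(k+1)$. On $\{0,1,2,\dots\}\cup\{\partial\}$ define, for $k\ge1$,

$$w(k)=\bar b_k,\qquad p_0(k)=\frac{\lambda_k-\lambda_{k+1}}{\bar b_k}\le\frac{\bar\alpha_{k+1}}{k(k+1)},\qquad p^*(k)=e^{-w(k)}p_0(k).$$

Put the remaining mass of both distributions at $0$, and set $w=0$ elsewhere. Then $h_+=w$ almost surely and $P_0w=\lambda_1$.

For $\bar b_{n-1}\le x<\bar b_n$ we have $L(x)=\lambda_n$ and $xP_0(w>x)\le\lambda_n\sup_{k>n}\bar\alpha_k$. So $w$ is a Feller function, and (3.6) gives $\beta_n=\bar b_n$. Apply theorem 3.2.

The tests (3.8) have levels $\alpha_n\le P_0^n(S_n\ge0)+2e^{-n\epsilon^2/8}$. Lemma 5.3(iii) therefore gives $\beta_n=O(b_n)$. Theorem 2.1 together with theorem 3.2(iii) gives $b_n=O(\beta_n)$. $\square$

The next corollary shows that no function growing faster than all powers can replace $\epsilon^{-k}$ in (2.3).

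**Corollary 4.1.** *Let $\gamma:(0,1)\to(0,\infty)$ be nonincreasing, with $\epsilon^k\gamma(\epsilon)\to\infty$ as $\epsilon\downarrow0$ for every $k$. There are $P_0$, a model as in theorem 3.2, and a prior with $\Pi(B(\epsilon))\ge e^{-\gamma(\epsilon)}$ for small $\epsilon$, such that $\Pi_n(\theta>T)\to1$ in probability for every $T$.*

*Proof.* The numbers $\delta_n=\sup\{\epsilon<1:\gamma(\epsilon)\ge n+1\}$ satisfy $\delta_n=n^{-o(1)}$. For nonincreasing $\bar\alpha_n$ we have $\bar b_n/n\le n^{-\bar\alpha_n}$. We can therefore let $\bar\alpha_n\downarrow0$ so slowly that $\sum\bar\alpha_n/n=\infty$ and, for large $n$,

$$\epsilon_n:=(8\bar b_n/n)^{1/2}<\delta_n/2.$$

Take the model of theorem 4.2 and a prior that satisfies (3.7) and has $\Pi(|\theta-1|<\epsilon_n)=e^{-n}$ for large $n$.

The set $B(\epsilon)$ contains $\{|\theta-1|\le\epsilon/2\}$. So for $2\epsilon_{n+1}\le\epsilon<2\epsilon_n$ we have $\Pi(B(\epsilon))\ge e^{-(n+1)}\ge e^{-\gamma(\epsilon)}$. With probability tending to one, $S_n\ge-2\bar b_n$. On this event the right side of (3.9), with $\epsilon=\epsilon_n$, is at most $2\exp(3\sqrt n-2\bar b_n)$, which tends to zero. $\square$

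## 5. Appendix: Technical lemmas

The first lemma was used in (2.2). For the events that the partial sums of a random walk are nonnegative it holds with equality, by the identity of Sparre Andersen (1954) [20]. The proof uses the spanning half of the Poincaré-Birkhoff-Witt theorem (see Reutenauer (1993) [17]), and we include that argument.

**Lemma 5.1.** *Let $\phi_k$ be symmetric tests of $k$ observations, with $\alpha_k=P_0^k\phi_k$. Then $u_n=P_0^n\prod_{k=1}^n\phi_k(X_1,\dots,X_k)$ is at most the coefficient of $s^n$ in $\exp(\sum_k\alpha_ks^k/k)$. In particular, with $u_0=1$,*

$$\sum_{n\le m}u_n\le\exp\sum_{k\le m}\frac{\alpha_k}k.$$

*Proof.* Let $\mathcal B$ be a family of nonempty subsets of $\{1,\dots,n\}$. Let $N(\mathcal B)$ count the orderings of $\{1,\dots,n\}$ all of whose nonempty initial segments, viewed as sets, belong to $\mathcal B$. We first show that

$$N(\mathcal B)\le\sum_\pi\prod_{I\in\pi}(|I|-1)!\,1\{I\in\mathcal B\}, \tag{5.1}$$

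where $\pi$ ranges over the partitions of $\{1,\dots,n\}$.

Work in the free associative algebra on letters $z_1,\dots,z_n$. Let $\mathcal W$ be the span of the words that use each letter once. Let $\mathcal N\subset\mathcal W$ be the span of those words that have an initial segment whose index set is not in $\mathcal B$. Then $\dim\mathcal W/\mathcal N=N(\mathcal B)$.

Let $\mathcal L_I$ be the span of the iterated commutators that use each letter with index in $I$ once, where a single letter counts as a commutator. By antisymmetry and the identity $[a,[b,c]]=[[a,b],c]-[[a,c],b]$, this space is spanned by the commutators $[\cdots[[z_{i_1},z_{i_2}],z_{i_3}],\dots]$ with $i_1=\min I$. Hence $\dim\mathcal L_I\le(|I|-1)!$.

For each partition fix an order $I_1,\dots,I_r$ of its blocks, placing first a block outside $\mathcal B$ if there is one. The products $\mathcal L_{I_1}\cdots\mathcal L_{I_r}$ in these fixed orders span $\mathcal W$. Indeed, exchanging two adjacent factors changes a product by a product with $r-1$ factors. By induction on $r$, products in any order therefore lie in the span, and these include all words.

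If $I_1\notin\mathcal B$, the corresponding product lies in $\mathcal N$. So $\mathcal W/\mathcal N$ is spanned by the products all of whose blocks belong to $\mathcal B$. This proves (5.1).

Now, given the data, put each set $I$ into $\mathcal B$ independently with probability $\phi_{|I|}(X_i:i\in I)$. Taking expectations in (5.1) gives

$$n!\,u_n\le\sum_\pi\prod_{I\in\pi}(|I|-1)!\,\alpha_{|I|}.$$

By the exponential formula, the right side is $n!$ times the stated coefficient. The coefficients of degree at most $m$ involve only $\alpha_1,\dots,\alpha_m$. Dropping the other $\alpha_k$ and setting $s=1$ gives the last assertion. $\square$

The second lemma is a Sanov-type bound that is uniform in the underlying measure. It combines the conditioning argument of Csiszár (1984) [2] with the device of reducing dependence by revealing a few coordinates, as in Raghavendra and Tan (2012) [15]. We write $\mathrm{KL}(R,P)=R\log(dR/dP)$, which is nonnegative when $R$ is a probability measure and $P$ has mass at most one.

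**Lemma 5.2.** *Let $\Psi$ be a finite set of measurable $[0,1]$-valued functions of $k$ observations, and let $\epsilon>0$ and $\rho\ge0$. Let $U_m\psi$ be the average of $\psi$ over all $k$-tuples of distinct indices from a sample of size $m$, and put*

$$A_m=\Bigl\{\max_{\psi\in\Psi}|U_m\psi-P_0^k\psi|\le\epsilon\Bigr\}.$$

*There is $m_0$ with the following property. If $m\ge m_0$ and $P$ is a measure of mass at most one with $P^m(A_m)\ge e^{-m\rho}$, then some probability measure $R$ satisfies*

$$\mathrm{KL}(R,P)\le\rho+\epsilon,\qquad\max_{\psi\in\Psi}|R^k\psi-P_0^k\psi|\le3\epsilon.$$

*Proof.* Let $(Y_1,\dots,Y_m)$ have density $1_{A_m}/P^m(A_m)$ with respect to $P^m$. This vector is exchangeable. Let $R_{j,l}$ be the conditional law of $(Y_{j+1},\dots,Y_{j+l})$ given $Y_1,\dots,Y_j$, defined through densities. All its marginals equal $R_j:=R_{j,1}$.

Put $d_j=E\,\mathrm{KL}(R_j,P)\ge0$. The chain rule gives

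$$\sum_{j=0}^{m-1}d_j=-\log P^m(A_m)\le m\rho,\qquad E\,\mathrm{KL}(R_{j,l},R_j^l)=\sum_{i=0}^{l-1}(d_{j+i}-d_j).$$

The case $l=2$ shows that $d_j$ is nondecreasing, so $d_j\le m\rho/(m-j)$. With $J=\lfloor\sqrt m\rfloor$, some $j\in\{0,k,\dots,(J-1)k\}$ has $d_{j+k}-d_j\le d_{Jk}/J$. For this $j$, uniformly in $P$,

$$E\Bigl[\mathrm{KL}(R_j,P)+\frac{\rho+\epsilon}{\epsilon^2}\,\mathrm{KL}(R_{j,k},R_j^k)\Bigr]\le\rho+o(1).$$

So for large $m$ the expression in brackets is at most $\rho+\epsilon$ with positive probability. On that event $\mathrm{KL}(R_j,P)\le\rho+\epsilon$, and Pinsker's inequality gives $|R_{j,k}\psi-R_j^k\psi|\le\epsilon$.

Finally, $R_{j,k}\psi$ is the conditional mean of the U-statistic based on $Y_{j+1},\dots,Y_m$. That statistic differs from $U_m\psi$ by at most $kj/m$, which is at most $\epsilon$ for large $m$. Hence $|R_{j,k}\psi-P_0^k\psi|\le2\epsilon$ almost surely. A suitable realization of $R_j$ therefore serves as $R$. $\square$

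The last two lemmas concern a single random walk. The weak law below is of the type in Feller [6, 7], and the first assertion of lemma 5.4 is a case of the criterion of Kesten and Maller [11]. We prove both in the forms needed here.

**Lemma 5.3.** *Let $w$ be a Feller function, let $f=w-P_0w$, and define $L$ and $\beta_n$ by (3.6). Then:*

*(i) $L$ is slowly varying, $\beta_n=o(n)$, $\beta_n=n^{1-o(1)}$, and $S_n/\beta_n\to-1$ in probability;*

*(ii) almost surely, $S_n\ge\beta_n$ for infinitely many $n$;*

*(iii) $\exp\sum_{k\le n}P(S_k\ge0)/k=O(n/\beta_n)$.*

*Proof.* (i) For $\lambda>1$ we have $L(x)-L(\lambda x)\le\lambda xP_0(w>x)=o(L(x))$, so $L$ is slowly varying. Also $\beta_n\to\infty$ and $nL(\beta_n)\le\beta_n\le nL(\beta_n/2)$. Hence $\beta_n\sim nL(\beta_n)$, which gives both growth estimates.

By (1.3), $nP_0(w>\beta_n)\to0$. By (1.3) and Karamata's theorem,

$$nP_0w^21\{w\le\beta_n\}\le2n\int_0^{\beta_n}xP_0(w>x)\,dx=o\bigl(n\beta_nL(\beta_n)\bigr)=o(\beta_n^2).$$

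Truncation at $\beta_n$ and Chebyshev's inequality now give $S_n=-nL(\beta_n)+o_P(\beta_n)$.

(ii) If $n\le x/L(x)$, then $\beta_n\le x$. So at least $\lfloor w/(4L(w/4))\rfloor$ indices $n$ satisfy $4\beta_n\le w$. The function $w/L(w/4)$ is not integrable, because its integral over $\{w>4x\}$ is at least $L(4x)/L(x)$, which tends to one. Hence the independent events $E_n=\{w(X_n)\ge4\beta_n\}$ have a divergent sum of probabilities, and they occur infinitely often.

Let $C_n=\{S_{n-1}\ge-2\beta_n\}$, so that $P(C_n)\to1$ by (i). For large $n$ we have $S_n\ge\beta_n$ on $C_n\cap E_n$. The event $C_n$ is independent of $E_n,E_{n+1},\dots$. Decomposing according to the last $E_n$ that occurs in $[m,m']$ gives

$$P\Bigl(\bigcup_{n=m}^{m'}(C_n\cap E_n)\Bigr)\ge\inf_{n\ge m}P(C_n)\;P\Bigl(\bigcup_{n=m}^{m'}E_n\Bigr).$$

Let $m'\to\infty$ and then $m\to\infty$.

(iii) Let $\sigma=\min\{k\ge1:S_k<0\}$. Sparre Andersen's identity ([7], section XII.7) states that, for $0<s<1$,

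$$\frac{1-Es^\sigma}{1-s}=\exp\sum_{k\ge1}\frac{s^k}kP(S_k\ge0).$$

Take $s=1-1/n$. As $\sum_{k\le n}(1-s^k)/k\le1$, the expression in (iii) is at most $en(1-Es^\sigma)$.

The steps of the walk are at least $-P_0w$. On $\{S_n\le-\beta_n/2\}$ it therefore has at least $r=\lfloor\beta_n/(2P_0w)\rfloor$ strict descending ladder epochs by time $n$. By (i), for large $n$,

$$(Es^\sigma)^r\ge s^nP(S_n\le-\beta_n/2)\ge1/8.$$

Thus $1-Es^\sigma\le(\log8)/r=O(1/\beta_n)$. $\square$

**Lemma 5.4.** *Let $f\in L_1(P_0)$ satisfy $P_0f=0$, and let $S_n\to-\infty$ in probability. Then $f_+$ is a Feller function. If $P_0e^{f-H}<\infty$, then so is $f_+\wedge H_+$.*

*Proof.* We use the inequality of Feige (2006) [5]: if $Y_1,\dots,Y_n$ are i.i.d., nonnegative and integrable, then

$$P\Bigl(\sum_{i\le n}Y_i\le(n+1)EY_1\Bigr)\ge1/13.$$

If $f\le x$ almost surely, then $Y_i=x-f(X_i)$ gives $P(S_n\ge-x)\ge1/13$, a contradiction. So $G(x)=P_0(f>x)$ is positive for all $x$.

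Put $L(x)=P_0f1\{f>x\}$. Suppose that $L(x)\le AxG(x)$ for some constant $A$, along a sequence $x\to\infty$. Let $n=\lfloor1/G(x)\rfloor$ and fix an integer $K\ge1+2A$. The conditional mean of $f$ given $f\le x$ is $-\nu$, where

$$\nu=\frac{L(x)}{1-G(x)}\le\frac{2Ax}n$$

for large $x$ in the sequence.

The probability that exactly $K$ of $f(X_1),\dots,f(X_n)$ exceed $x$ tends to $e^{-1}/K!$. Given this event, Feige's inequality shows that the other values have sum at least $-x-n\nu\ge-Kx$ with probability at least $1/13$. In that case $S_n\ge0$. This contradicts the assumption, so $f_+$ satisfies (1.3).

For the second assertion, put $w=f_+\wedge H_+$ and $v=(f-H)_+$. Since $f_+\le w+v$,

$$f1\{f>2x\}\le2w1\{w>x\}+2v1\{v>x\}.$$

The variable $v$ has an exponential moment, while $L$ is slowly varying. Hence $P_0w1\{w>x\}\ge L(x)/3$ for large $x$. As $xP_0(w>x)\le xG(x)=o(L(x))$, the function $w$ satisfies (1.3). $\square$
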